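# Off-Chain Influence Proofness and One-User Collusion Proofness Are Compatible in Bayesian Transaction Fee Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A transaction fee mechanism is *off-chain influence proof* if the miner cannot earn more by running her own auction off-chain. It is *strongly collusion proof* if she cannot profit jointly with any one user. Ganesh, Thomas and Weinberg (2024) proved that the two properties conflict when users have dominant strategies, and suggested that the conflict persists without them.

We show that the properties are compatible when truthful bidding need only be a Bayes-Nash equilibrium. We use their encrypted-bid model, with $n$ users whose values are i.i.d. and regular, where $n$ and the prior are commonly known. Let the block hold $k$ transactions and burn a base fee $\beta\ge0$ for each, and let $\mu$ be the expected number of users above the miner's optimal reserve. Suppose that $\mu$ exceeds a multiple of $\ln n$ determined by the prior and $\beta$, and that $k\ge\mu+4\sqrt{\mu\ln n}$. We construct a mechanism that is Bayesian truthful, ex-post individually rational, simple for the miner, off-chain influence proof and strongly collusion proof. All guarantees are exact and allow arbitrary censorship and fake bids. For $\beta=0$, the miner earns Myerson's optimal revenue.

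We also prove limits for anonymous mechanisms and single-bid equilibria. With a base fee, unlimited supply and interim individual rationality, the two properties are compatible if and only if $\mu\ge1$. With a base fee and $k\le\mu-4\sqrt{\mu\ln n}$, they are incompatible for bounded densities and large $n$. Under any burn rule, no nontrivial equilibrium is off-chain influence proof and resists cartels of the miner with up to two users.

## 1 Introduction

A blockchain sells the space in each block through a transaction fee mechanism (TFM). The auctioneer is an untrusted miner, who can drop bids, invent bids and strike private deals. Ethereum's TFM, EIP-1559, responds by posting a price and burning the proceeds, so that there is nothing to gain from tampering with the bids.

Ganesh, Thomas and Weinberg (2024), henceforth GTW, observed that this invites a different attack. A miner who earns nothing on-chain can threaten to censor every user who does not pay her off-chain. The natural remedy is to let her post the monopoly price on-chain and keep the proceeds. But then she can collude with a user whose value is below that price. He bids the price, she refunds it, and they share the value of his transaction.

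GTW proved that one of these two attacks works against every nontrivial TFM that is otherwise simple for users and the miner. Their proof uses dominant strategies for users. In the last remark of their Section 6, they suggest that this assumption is unnecessary. We show that, in a market of known size, it is essential.

**The volume discount.** Take $1000$ users with values uniform on $[0,1]$, unlimited supply and encrypted bids. The monopoly price is $1/2$, and it earns $250$ in expectation. Include every bid of at least $1/2$, as a monopolist would. However, let each included transaction lower the price of every other one by $0.2\%$, and scale prices so that an included user expects to pay $1/2$.

To a user who cannot see the other bids, this is still a posted price of $1/2$. The miner still earns $250$, so no off-chain auction does better. Now suppose she colludes with one user. If his transaction is left out, the others pay exactly $250$ in expectation. If it is included, they pay $0.2\%$ less. The pair therefore bears a cost of exactly $1/2$ for his transaction, whatever refunds they arrange between themselves. Censoring other users raises the price, but never by enough to replace the lost customers.

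**Finite blocks and individual rationality.** This rule is only a starting point. It can charge a user more than his bid, it rewards flooding the block with bids, and it ignores capacity. Capacity is the most serious problem, since a colluding user then gains from having his rivals censored.

Our main theorem resolves all three problems. We truncate the discount, put its risk only on users with enough surplus to bear it, and add two small corrections that restore the incentive constraints exactly. The construction needs capacity slightly above expected demand. We prove that, with a per-transaction base fee, capacity slightly below expected demand defeats every mechanism.

**Scope.** Our positive results use encrypted bids and a commonly known prior and number of users $n$. The protocol knows neither: the miner supplies them as advice, and each bid names the advice it accepts. The prior may have an atom at zero, so the number of *active* users may be random (Remark 5.10).

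GTW state their impossibility for families of equilibria covering every $n$ with one miner strategy. We do not refute an extension in that form; indeed, our Theorem 6.3 rules out $n=1$ for base-fee mechanisms. We show that such an extension cannot hold market by market. With dominant strategies the impossibility does hold at each single $n$ (Theorem 6.2), so knowledge of $n$ alone does not explain our results.

**Results and paper structure.** Sections 2 to 4 give the preliminaries, model and definitions. Call an equilibrium *resilient* if it is on-chain miner simple, off-chain influence proof and strongly collusion proof. Fix a regular prior, a capacity $k$ and a base fee $\beta$, and let $\mu$ be the expected demand at the miner's optimal reserve.

- **Unlimited supply (Theorem 5.3).** If $\mu\ge1$, there is a truthful, interim individually rational, resilient equilibrium. A cartel with $c$ users gains at most $3c(c-1)/\mu$ times the miner's markup on one transaction.
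- **Finite blocks (Theorem 5.5, the main result).** If $\theta^2\mu\ge5000\ln n$ and $k\ge\mu+4\sqrt{\mu\ln n}$, there is a truthful, ex-post individually rational, resilient equilibrium. Here $\theta\in(0,1]$ measures how far values spread above the reserve. The miner earns the optimal revenue net of base fees.
- **Two colluders (Theorem 6.2).** Under any burn rule, off-chain influence proofness and resistance to cartels with up to two users force the block to contain no user.
- **Thin and congested markets (Theorem 6.3).** No base-fee mechanism has a resilient equilibrium if $\mu<1$. The same holds if $k\le\mu-4\sqrt{\mu\ln n}$, the density is bounded and $n$ is large.

The last two results concern anonymous mechanisms and equilibria with at most one bid per user.

### 1.1 Related work

**Transaction fee mechanism design.** Roughgarden (2021) formulated incentive compatibility for users, miners and cartels. Chung and Shi (2023) showed that dominant strategies and resistance to one colluding user force zero miner revenue, and force triviality for finite blocks. GTW introduced off-chain influence proofness and the model we use. Their sequel (Ganesh, Thomas and Weinberg, 2025) characterizes the allocation and burn rules of off-chain influence proof TFMs, and treats the choice between that property and collusion proofness as an open design question. To our knowledge, no nontrivial TFM was known to have both properties.

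**Bayesian and cryptographic relaxations.** Shi, Chung and Wu (2023) extend the zero-revenue theorem to Bayesian incentives, for one rule that must serve every number of users. They also separate one colluder from two for finite blocks.

Two positive results are closest to ours. Wu, Shi and Chung (2024) assume a known lower bound on the number of honest users, and burn a varying amount so that revenue is insensitive to strategic bids. They obtain revenue of the optimal order. Their miner cannot censor, and their exact guarantee at that revenue needs a bound on the number of fake bids. Chen, Simchi-Levi, Zhao and Zhou (2022) add a mean-zero "variation term" to dominant-strategy payments, a device we also use. They obtain a constant fraction of optimal revenue against a colluder who changes his bid, and handle the miner's fake and dropped bids approximately. Neither paper considers off-chain auctions.

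Other work changes the notion of collusion instead (Gafni and Yaish, 2022; Ferreira, Gafni and Resnick, 2024; Zhang, Park and Wu, 2026).

**Broader literatures.** Reshaping payments without changing interim incentives goes back to d'Aspremont and Gérard-Varet (1979). Eső and Futó (1999) and Che and Kim (2006) use it to insure a seller's revenue against the bids. Their seller is trusted, whereas ours may attack the insurance scheme itself. A monopolist's temptation to make secret bilateral deals is studied by McAfee and Schwartz (1994), and untrusted auctioneers by Akbarpour and Li (2020).

## 2 Preliminaries

There are $n$ risk-neutral users with quasi-linear utilities. Each wants one transaction included. Their values lie in $[0,\bar v)$, where $\bar v\le\infty$, and are drawn i.i.d. from a prior $F$.

Throughout, $F$ has finite mean, a continuous positive density $f$ on $(0,\bar v)$, and no atom except possibly at $0$. We call $F$ *regular* if the virtual value $\phi(v)=v-(1-F(v))/f(v)$ is strictly increasing on $(0,\bar v)$. We set $\phi(0)=0$.

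### 2.1 Interim Payments

**Lemma 2.1 (Myerson, 1981).** Let $x:[0,\bar v)\to[0,1]$ and $U:[0,\bar v)\to\mathbb R$ satisfy $U(w)\ge U(v)+(w-v)x(v)$ for all $v,w$. Then $x$ is nondecreasing and $U(v)=U(0)+\int_0^v x$. Moreover,
$$\mathsf{Pay}(x):=\mathbb E\Big[v\,x(v)-\int_0^v x\Big]=\mathbb E[\phi(v)x(v)].$$

In any Bayes-Nash equilibrium, user $i$'s interim allocation $x_i$ and interim utility $u_i$ satisfy the hypothesis. His expected payment is therefore $\mathsf{Pay}(x_i)-u_i(0)$. The functional $\mathsf{Pay}$ is linear and ignores changes on Lebesgue-null sets.

### 2.2 The Benchmark Auction

Fix a regular $F$, a capacity $k\in\{1,2,\dots,\infty\}$ and a base fee $\beta\in[0,\bar v)$. The function $(t-\beta)(1-F(t))$ has a unique maximizer $r\in(\beta,\bar v)$, and $\phi(r)=\beta$. We call $r$ the *reserve* and write
$$\rho=r-\beta,\qquad q=1-F(r)\in(0,1),\qquad \mu=nq.$$
Thus $\rho$ is the miner's markup and $\mu$ is the expected demand. A bid is *eligible* if it is at least $r$.

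The benchmark is the $(k+1)$th-price auction with reserve $r$. Let $T$ be the maximum of $r$ and the $k$th highest of $n-1$ independent values, with $T=r$ if $k\ge n$. Define
$$x(b)=\Pr[T\le b],\qquad y(b)=\mathbb E\big[(T-\beta)\mathbf 1[T\le b]\big],\qquad u(v)=\mathbb E[(v-T)^+],\qquad \tau=\mathbb E[T].$$
The first three are the interim allocation, the interim payment net of the base fee, and the interim utility. They satisfy
$$u(v)=(v-\beta)x(v)-y(v)=\max_b\{(v-\beta)x(b)-y(b)\},\qquad u(v)\ge\max\{0,v-\tau\}.\tag{1}$$

The benchmark revenue is $R^*=n\,\mathbb E[y(v)]$. By Lemma 2.1, it is the expected sum of the $k$ largest terms $(\phi(v_i)-\beta)^+$. Hence $R^*\le\rho\mu$, with equality when $k=\infty$.

## 3 Model of Transaction Fee Mechanisms

We recall the three layers of the GTW model.

**The block-building process.** This is an algorithm, possibly randomized, whose input is an *advice* from the miner and a finite list of bids. It outputs the included bids, a payment for each bid and a reward for the miner. The *burn* $B$ is the total payment minus the reward. The designer chooses the spaces of bids and advice. Processes are anonymous, so a fabricated bid is treated like an identical real one.

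**The on-chain game.** Each user submits any number of bids. The miner chooses the advice, the bids to forward and the bids to fabricate. In the *plaintext* model she sees the bids first. In the *miner-gatekeeper* model bids are encrypted, and she sees only who has bid.

Let $X_i$ indicate that some bid of user $i$ is included, and let $P_i$ be his total payment. His utility is $U_i=v_iX_i-P_i$. The miner's revenue is her reward minus the payments of her fabricated bids, so
$$\mathsf{Rev}=\sum_iP_i-B.$$

**The off-chain game.** The miner commits to an arbitrary mechanism that collects messages from users, dictates the participants' on-chain actions and specifies side payments. A user may send several messages. He may also abstain and act on-chain as he likes. In particular, he can secure utility $0$ by not bidding.

A *user BNE* is a strategy profile in which the users are in Bayes-Nash equilibrium given the miner's strategy. The on-chain equilibria we consider have at most one bid per user, although deviations may use any number. Payments and revenue are assumed integrable, also after conditioning on one or two users' values.

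**Definition 3.1 (Base-fee processes).** A *$(k,\beta)$-process* is a block-building process with two properties.

1. It includes at most $k$ bids, and its burn is at least $\beta$ times the number of included bids.
2. For each finite $m\le k$, some advice and some list of $m$ bids lead to all $m$ being included with burn exactly $\beta m$.

Idealized EIP-1559 is such a process with $k=\infty$. The $(k+1)$th-price and pay-your-bid auctions are such processes with $\beta=0$. We omit constant block rewards, which affect no incentives.

## 4 Simplicity and Collusion Definitions

The first four notions below are GTW's.

**Definition 4.1.** A user BNE of the on-chain game is:

- *on-chain user simple* if users bid their values and, given the miner's strategy, doing so is optimal and gives nonnegative utility whatever the other bids are;
- *on-chain miner simple* if the miner gives a constant advice, neither censors nor fabricates, and thereby maximizes her expected revenue given the users' strategies;
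- *off-chain influence proof* if no user BNE of any off-chain mechanism gives the miner higher expected revenue;
- *$c$-1-strongly collusion proof* if, for every set of at most $c$ users and all values of theirs, no joint on-chain deviation by them and the miner raises the sum of their expected utilities.

*Strongly collusion proof* means 1-1-strongly collusion proof. A user BNE is *resilient* if it is on-chain miner simple, off-chain influence proof and strongly collusion proof.

We record two consequences of Myerson's theory. GTW use similar arguments.

**Lemma 4.2.** Assign to each value profile an input to the process, consisting of advice, users' bids and fabricated bids. Suppose each resulting interim allocation $x_i$ is nondecreasing. Then some off-chain mechanism has a user BNE with expected revenue $\sum_i\mathsf{Pay}(x_i)-\mathbb E[B]$. In particular, $u_i(0)=0$ for all $i$ in every off-chain influence proof user BNE.

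*Proof.* The miner requests one report from each user. If a report is missing or an extra one arrives, she censors everything and makes no transfers. Otherwise she forwards exactly the assigned input. She refunds each user's expected on-chain payment and charges $w\,x_i(w)-\int_0^wx_i$ for report $w$. By monotonicity, truthful reporting is optimal and gives nonnegative utility.

Applying this to the inputs of a given user BNE raises its revenue by $\sum_iu_i(0)$. Each term is nonnegative, which gives the last claim. ∎

**Lemma 4.3.** For a regular prior and a $(k,\beta)$-process, a user BNE is off-chain influence proof if and only if its expected revenue is $R^*$. In that case $u_i=u$ for all $i$, and almost surely the allocation is the benchmark's and $B=\beta\sum_iX_i$.

*Proof.* Every user BNE, on-chain or off-chain, has expected revenue
$$\sum_i\big(\mathsf{Pay}(x_i)-u_i(0)\big)-\mathbb E[B]\;\le\;\mathbb E\Big[\sum_i(\phi(v_i)-\beta)X_i\Big]\;\le\;R^*.$$
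By Lemma 4.2 and Definition 3.1, the miner can attain $R^*$ off-chain.

Equality in the first step forces $u_i(0)=0$ and $B=\beta\sum_iX_i$ almost surely. Equality in the second forces the benchmark allocation on positive values almost surely. Monotonicity then excludes users of value $0$, and Lemma 2.1 gives $u_i=u$. ∎

## 5 Volume-Discount Mechanisms

This section uses the miner-gatekeeper model.

### 5.1 Terms, Deviations and the Discount Function

Our two processes share a format. The advice is a pair $(F,n)$ with $F$ regular and $\bar v>\beta$, which we call the *terms*. Each process specifies which terms are *admissible* as advice. A bid consists of a nonnegative amount and the terms it accepts. The process discards bids whose terms differ from the advice, and computes $r,\rho,\mu$ and the other parameters from the advice. It therefore depends only on $k$ and $\beta$.

In the *truthful profile*, the miner plays the true terms and neither censors nor fabricates. Each user, whatever his value, submits one bid with that value and the true terms. A protocol that knows $(F,n)$ can hard-wire the terms, and bids are then plain numbers.

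Consider a *cartel* consisting of the miner and zero or more users, and call the remaining users *outsiders*. Every outsider always bids, so the cartel learns nothing from the ciphertexts. A deviation that keeps the advice amounts to forwarding $h$ outsiders' bids and adding a list of the cartel's own bids, real or fake. Let $a$ be the number of those own bids that are eligible and name the true terms. Randomized deviations are averages of these.

Write $Y_j=P_j-\beta X_j$ for outsider $j$'s *net payment*, and let $G=\mathbb E[\sum_jY_j]$. If exactly $\beta$ is burnt per included bid, payments within the cartel cancel, and its expected utility is
$$\mathbb E\Big[\sum_{i\text{ in the cartel}}v_iX_i-\beta\cdot\#\{\text{included cartel bids}\}\Big]+G.\tag{2}$$
Changing the advice discards every outsider. The cartel's utility is then at most (2) with $G=0$, so we treat this as the case $h=0$.

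For $\mu\ge1$, define the *discount function*
$$\pi_0(m)=\frac{\lambda^m}{(1-1/n)^{n-1}},\qquad\text{where }\lambda=1-\frac1\mu\text{ and }0^0=1.$$
It is nonincreasing and takes values in $[0,e]$.

**Lemma 5.1.** We have $\mathbb E[\pi_0(\mathrm{Bin}(n-1,q))]=1$. For $1\le h\le n$ and $a\ge0$,
$$g(h,a):=hq\,\mathbb E\big[\pi_0(a+\mathrm{Bin}(h-1,q))\big]=\mu\lambda^a\kappa(h),\qquad \kappa(h):=\frac hn\Big(1-\frac1n\Big)^{h-n}.$$
We set $g(0,a)=0$. The function $\kappa$ is nondecreasing on $\{0,\dots,n\}$, with $\kappa(n)=\kappa(n-1)=1$ and $\kappa(n-2)=1-(n-1)^{-2}$.

*Proof.* Both identities follow from $\mathbb E[\lambda^{\mathrm{Bin}(\ell,q)}]=(1-q/\mu)^\ell=(1-1/n)^\ell$. Also $\kappa(h+1)/\kappa(h)=(1+1/h)(1-1/n)\ge1$ for $1\le h\le n-1$. The three stated values follow by substitution. ∎

The equality $g(n-1,0)=g(n,0)$ says that censoring one user leaves revenue unchanged. The equality $g(n-1,0)-g(n-1,1)=1$ says that the cartel pays the full markup for its transaction.

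### 5.2 Unlimited Supply

**Definition 5.2 (Volume-Discount Posted Price).** Terms are admissible if $\mu\ge1$. All eligible bids are included, and other bids pay nothing.

- If at most $n$ bids name the advice, an included bid pays $\beta+\rho\,\pi_0(m)$, where $m$ is the number of other eligible bids. Of this payment, $\beta$ is burnt and the rest goes to the miner.
- If more than $n$ bids name the advice, each included bid pays $r$, and all payments are burnt.

This is an $(\infty,\beta)$-process.

**Theorem 5.3.** Let $F$ be regular and $\mu\ge1$. The truthful profile of the Volume-Discount Posted Price is an interim individually rational, resilient user BNE with expected revenue $\rho\mu$. A cartel with $c\ge1$ users gains at most $3\rho c(c-1)/\mu$ by deviating.

*Proof.* A user who submits one eligible bid expects to pay $r$, by Lemma 5.1. A user who submits several bids with the true terms pays $r$ for each included one. So truthful bidding is optimal and gives interim utility $(v-r)^+$.

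The revenue is $\rho g(n,0)=\rho\mu=R^*$, so Lemma 4.3 gives off-chain influence proofness. A deviating miner earns at most $\rho g(h,a)\le\rho\mu$ by (2), or at most $0$ if she exceeds $n$ bids. This gives miner simplicity.

Now take a cartel with $c$ users, and a deviation that includes exactly the subset $S$ of them. Here $h\le n-c$. If the deviation keeps the advice and stays within $n$ bids, then $a\ge|S|$. By (2), the cartel gets at most
$$\Psi(S)=\sum_{i\in S}(v_i-r)+\chi(|S|),\qquad\text{where }\chi(s)=\rho s+\rho\mu\lambda^s\kappa(n-c).$$
The same bound holds if it changes the advice or exceeds $n$ bids, because $\chi(s)\ge\rho s\ge0$.

Truthful play gives exactly $\Psi(S_0)$ for $S_0=\{i:v_i\ge r\}$, and $S_0$ maximizes the first sum. Note that $\kappa(n-c)\ge(n-c)/(n-1)$ and $n-1\ge\mu/2$. So for $0\le s\le c-1$,
$$0\le\chi(s+1)-\chi(s)=\rho\big(1-\lambda^s\kappa(n-c)\big)\le\rho\Big(\frac{c-1}\mu+\frac{c-1}{n-1}\Big)\le\frac{3\rho(c-1)}\mu.$$
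Summing at most $c$ increments bounds the gain. For $c=1$ the bound is zero. ∎

### 5.3 Finite Blocks

Define
$$\omega(b)=\min\Big\{1,\frac{(b-r)^+}\rho\Big\},\qquad\theta=\mathbb E[\omega(v)\mid v\ge r]\in(0,1].$$
The weight $\omega(b)$ measures how much price risk a bid can bear. The number $\theta$ depends only on $F$ and $\beta$. In this subsection, terms are admissible if $n\ge2$ and
$$\theta^2\mu\ge5000\ln n,\qquad k\ge\mu+4\sqrt{\mu\ln n}.\tag{3}$$
We have not optimized the constants. Condition (3) implies $n\ge\mu\ge3000$ and $1/\theta\le\sqrt n$.

Let $\pi(m)$ be $\pi_0(m)$ truncated to the interval $[1-\theta/4,\,1+\theta/4]$. Put
$$K=\min\{k,n\},\qquad\alpha_1=\Pr[\mathrm{Bin}(n-1,q)\le K-1],\qquad\alpha_2=\Pr[\mathrm{Bin}(n-2,q)\le K-2].$$

**Definition 5.4 (Volume-Discount Auction).** The $k$ highest eligible bids are included, or all of them if there are fewer. Ties are broken uniformly at random, and excluded bids pay nothing.

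Consider an included bid of amount $b$. Let $\mathcal E$ be the multiset of other eligible amounts, and let $m=|\mathcal E|$. The bid pays $\beta$, which is burnt, plus $Y=Y^0+Y^1+Y^2$, which goes to the miner:
$$Y^0=\rho\Big(1+\frac{\omega(b)}\theta\big(\pi(m)-1\big)\Big),\qquad\qquad Y^1=\frac{d(b)}{\alpha_1}\,\mathbf 1[m\le K-1],$$
$$Y^2=\frac{\omega(b)}{(n-1)q\theta\alpha_2}\Big(\mathbf 1[m\le K-1]\sum_{b'\in\mathcal E}\delta(b')+\mathbf 1[m\le K-2]\,(n-1-m)\,\delta(0)\Big).$$
For excluded bids, all three terms are zero. The functions $d$ and $\delta$ are defined, in this order, by expectations over $n$ truthful users, with $i\ne j$:
$$d(b)=y(b)-\mathbb E[Y^0_j\mid v_j=b],\qquad\delta(b)=R^*-y(b)-(n-1)\,\mathbb E[Y^0_j+Y^1_j\mid v_i=b].$$
Conditioning on $v_i=b$ means fixing user $i$'s bid at $b$, for any $b\ge0$.

The term $Y^0$ is the truncated discount. The term $Y^1$ corrects the user's own expected payment, and $Y^2$ corrects his effect on everyone else's. This is a $(k,\beta)$-process whenever admissible terms exist. It accepts any number of bids, and ineligible bids have no effect on it.

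**Theorem 5.5.** Let $F$ be regular, $n\ge2$, and suppose (3) holds. The truthful profile of the Volume-Discount Auction is a resilient user BNE with expected revenue $R^*$. On every list of bids under these terms, excluded bids pay nothing, and an included bid of amount $b$ pays between $r-\rho/3$ and $\min\{b,\,r+\rho/3\}$.

We first show that the corrections make two identities exact. We then show that they are too small to disturb the other incentive constraints, which hold strictly.

**Lemma 5.6 (Exact identities).** With $n$ users, all truthful except for the one whose bid is fixed at $b$,
$$\mathbb E[Y_j\mid v_j=b]=y(b),\qquad\qquad\sum_{j\ne i}\mathbb E[Y_j\mid v_i=b]=R^*-y(b).$$

*Proof.* An eligible bid with $m\le K-1$ is always included, and $\omega(b)=d(b)=0$ for $b<r$. So the formulas for $Y^1$ and $Y^2$ are valid for every bid, included or not.

By the choice of $\alpha_1$, we get $\mathbb E[Y^0_j+Y^1_j\mid v_j=b]=y(b)$. Averaging the definition of $\delta$ then gives
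$$\mathbb E[\delta(v)]=R^*-\frac{R^*}n-(n-1)\frac{R^*}n=0.$$

Let $I_{jl}$ indicate that at most $K-2$ users other than $j$ and $l$ are eligible. Since $\delta(b)=\delta(0)$ for all $b<r$,
$$Y^2_j=\frac{\omega(v_j)}{(n-1)q\theta\alpha_2}\sum_{l\ne j}\delta(v_l)\,I_{jl}.$$
In each summand, $\omega(v_j)$, $\delta(v_l)$ and $I_{jl}$ depend on disjoint sets of users. So a summand has mean zero unless we fix $v_l$.

It follows that $\mathbb E[Y^2_j\mid v_j=b]=0$, which gives the first identity. Since $\mathbb E[\omega(v_j)]=q\theta$ and $\mathbb E[I_{ji}]=\alpha_2$, it also follows that $\mathbb E[Y^2_j\mid v_i=b]=\delta(b)/(n-1)$. The definition of $\delta$ now gives the second identity. ∎

Set $\varepsilon=n^{-5}$. The next lemma is a Chernoff calculation, proved in Appendix A.

**Lemma 5.7 (Tail estimates).** Under (3):

- (a) $\Pr[2+\mathrm{Bin}(n,q)\ge k]\le\varepsilon$ and $\tau-r\le\rho\varepsilon$.
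- (b) Let $Z=a+\mathrm{Bin}(\ell,q)$ with $a\le2$ and $\ell\le n$. Then $\mathbb E[\pi(Z)]\le\mathbb E[\pi_0(Z)]+\varepsilon$. If also $\ell\ge n-2$, then $\mathbb E[\pi(Z)]\ge\mathbb E[\pi_0(Z)]-2\varepsilon$.

Part (a) gives $\alpha_1,\alpha_2\ge1-\varepsilon$ and $\Pr[T>r]\le\varepsilon$. So for $b\ge r$ we have $x(b)\ge1-\varepsilon$, and
$$0\le y(b)-\rho x(b)=\mathbb E\big[(T-r)\mathbf 1[T\le b]\big]\le\min\{(b-r)\varepsilon,\ \tau-r\}\le\rho\,\omega(b)\,\varepsilon.\tag{4}$$
Consequently,
$$\big|y(b)-\rho\,\mathbf 1[b\ge r]\big|\le\rho\varepsilon,\qquad|R^*-\rho\mu|\le\rho\mu\varepsilon.\tag{5}$$

**Lemma 5.8 (Small corrections).** On every list of bids, $|Y^1+Y^2|\le11\,n\rho\varepsilon\,\omega(b)/\theta$. For every deviation with parameters $(h,a)$,
$$G\le\rho\,g(h,\min\{a,2\})+12\rho/n^3.\tag{6}$$

*Proof.* **Bounding $Y^1$.** Let $b\ge r$ and $m\sim\mathrm{Bin}(n-1,q)$. Then
$$d(b)=y(b)-\rho x(b)-\frac{\rho\,\omega(b)}\theta\,\mathbb E\big[X_j(\pi(m)-1)\mid v_j=b\big].$$
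By Lemmas 5.1 and 5.7(b), $|\mathbb E[\pi(m)]-1|\le2\varepsilon$. The factor $X_j$ changes this expectation by at most $\theta\varepsilon/4$. With (4), we obtain $|d(b)|\le3.25\,\rho\varepsilon\,\omega(b)/\theta$. Hence $|Y^1|\le4\rho\varepsilon\,\omega(b)/\theta$.

**Bounding $Y^2$.** Let $\tilde Y_j$ be given by the formula for $Y^0_j$ whenever $j$ is eligible, even if he is excluded, and let it be zero otherwise. Then $0\le Y^0_j\le\tilde Y_j\le1.25\rho$. The number $m$ of other eligible bids is independent of $v_j$, so the definition of $\theta$ gives
$$\mathbb E[\tilde Y_j]=q\rho\,\mathbb E[\pi(m)].\tag{7}$$

Fix $v_i=b$ and let $a=\mathbf 1[b\ge r]$, so that $m\sim a+\mathrm{Bin}(n-2,q)$. We have $Y^0_j=\tilde Y_j$ unless $j$ is eligible and $m\ge k$, an event of probability at most $q\varepsilon$. Since $g(n-1,a)=\mu-a$, equation (7) and Lemma 5.7(b) give
$$\big|(n-1)\,\mathbb E[Y^0_j\mid v_i=b]-\rho(\mu-a)\big|\le3.25\,\rho\mu\varepsilon.$$
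Also $(n-1)\,\mathbb E\big[|Y^1_j|\mid v_i=b\big]\le4\rho\mu\varepsilon$. Together with (5), these yield $|\delta(b)|\le9\rho\mu\varepsilon$.

The bracket in $Y^2$ is a sum of at most $n-1$ values of $\delta$, because it vanishes unless $m\le K-1\le n-1$. So $|Y^2|\le10\,n\rho\varepsilon\,\omega(b)/\theta$, and the first claim follows.

**Bounding $G$.** Each of the $h$ forwarded outsiders faces $m\sim a+\mathrm{Bin}(h-1,q)$. Since $\pi$ is nonincreasing, replacing $a$ by $\min\{a,2\}$ can only increase (7). By Lemma 5.7(b), the terms $Y^0_j$ contribute at most $\rho\,g(h,\min\{a,2\})+n\rho\varepsilon$. The corrections contribute at most $11n^2\rho\varepsilon$. The total error is at most $12n^2\rho\varepsilon=12\rho/n^3$. ∎

*Proof of Theorem 5.5.* **Payments.** We have $|Y^0-\rho|\le\rho\,\omega(b)/4$ for an included bid. Since $11n\varepsilon/\theta\le11n^{-3.5}\le1/12$, Lemma 5.8 puts its payment within $\rho\,\omega(b)/3$ of $r$. The stated bounds follow from $\rho\,\omega(b)=\min\{\rho,b-r\}$.

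**Users.** By Lemma 5.6, a user with a single bid $b$ gets $(v-\beta)x(b)-y(b)$. By (1), this is at most his truthful utility $u(v)$. Ineligible bids and bids with other terms have no effect.

Suppose he submits two or more eligible bids. With probability at least $1-\varepsilon$, at most $k-2$ rivals are eligible, and then at least two of his bids are included. Payments are nonnegative, so he expects to pay at least
$$(1-\varepsilon)(2\beta+4\rho/3)\ge\beta+\rho(1+\varepsilon)\ge\tau.$$
His utility is at most $v-\tau\le u(v)$. So the truthful profile is a user BNE.

**Off-chain influence.** By Lemma 5.6, the expected revenue is $R^*$. Lemma 4.3 applies.

**The miner and cartels.** Under truthful play, the miner alone gets $R^*$. By Lemma 5.6, the miner and a user of value $v$ together get $R^*+u(v)$. By (5) and Lemma 5.7(a),
$$R^*\ge\rho\mu-\rho/n^4,\qquad R^*-(\tau-\beta)\ge\rho(\mu-1)-2\rho/n^4.\tag{8}$$
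We bound (2) in four exhaustive cases. The value $h=n$ can occur only when the miner acts alone.

1. *$h=n$ and $a=0$.* The outcome is that of truthful play.

2. *$h=n-1$ and $a\le1$.* Let $b$ be the cartel's eligible bid, or $0$ if it has none. By Lemma 5.6, $G=R^*-y(b)$. If the bid is the colluding user's, the cartel gets $R^*+(v-\beta)x(b)-y(b)\le R^*+u(v)$. Otherwise it gets at most $R^*$.

3. *$h\le n-2$ and $a=0$, or $h=n$ and $a\ge1$.* No colluding user is included. By Lemma 5.1, $g(h,\min\{a,2\})\le\mu-n^{-2}$. So (6) and (8) give $G\le R^*$.

4. *$h\le n-2$ and $a\ge1$, or $h=n-1$ and $a\ge2$.* In the first subcase, $g(h,\min\{a,2\})\le(\mu-1)(1-(n-1)^{-2})$. In the second, it equals $\mu\lambda^2=\mu-1-\lambda$. Both are at most $\mu-1-n^{-2}$, so (6) and (8) give $G\le R^*-(\tau-\beta)$. The miner alone thus gets at most $R^*$. With a colluding user, the cartel gets at most
$$(v-\beta)^++R^*-(\tau-\beta)\le R^*+\max\{0,v-\tau\}\le R^*+u(v).$$

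A change of advice has $G=0\le R^*-(\tau-\beta)$ and is bounded as in case 4. Hence the profile is on-chain miner simple and strongly collusion proof. ∎

**Remark 5.9 (Prices are stable).** For $m\sim\mathrm{Bin}(n-1,q)$,
$$\mathbb E[\pi_0(m)^2]=\Big(1+\frac{q(1-q)}{\mu^2(1-1/n)^2}\Big)^{n-1}=1+O(1/\mu).$$
So, by Lemma 5.8, an included user's payment differs from $r$ by $O(\rho/(\theta\sqrt\mu))$ in expectation. In a large market, users face nearly a posted price.

**Remark 5.10 (Random demand).** The number $n$ may count wallets, each active independently with some probability, provided that idle wallets send an encrypted zero bid. This only adds an atom at $0$ to the prior, leaving $\phi$, $r$ and $\theta$ unchanged. Nobody then knows the number of active users. The number of wallets enters (3) only through $\mu$ and $\ln n$.

## 6 Impossibility Results

The results of this section hold in both the plaintext and miner-gatekeeper models. They assume neither miner simplicity nor, except where stated, ex-post individual rationality. We begin with an observation that appears in Shi, Chung and Wu (2023) and in GTW.

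**Lemma 6.1.** In a strongly collusion proof user BNE with expected revenue $R$, we have $\mathbb E[\mathsf{Rev}\mid v_i=z]=R$ for all $i$ and $z$.

*Proof.* Both $u_i(z)$ and $u_i(z)+\mathbb E[\mathsf{Rev}\mid v_i=z]$ satisfy the hypothesis of Lemma 2.1 with the same $x_i$. They therefore differ by a constant. ∎

We will use the following deviation twice. The miner *impersonates user $j$ at value $z$* by censoring him, fabricating whatever he would have submitted at value $z$, and otherwise acting as in equilibrium. By anonymity, the outcome is that of the profile $(z,v_{-j})$, except that the miner pays $P_j$ and user $j$ is not included.

### 6.1 Dominant Strategies or a Second Colluder Imply an Empty Block

**Theorem 6.2.** Fix any block-building process, any $n$ and any prior as in Section 2, not necessarily regular. Suppose a user BNE is off-chain influence proof and strongly collusion proof. If it is also

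- (a) on-chain user simple, or
- (b) 2-1-strongly collusion proof,

then every user is included with probability zero.

Part (a) is GTW's entry-fee argument, carried out at a single $n$. Part (b) is new. The idea is that a second colluder forces one user's absence to leave the others' interim incentives unchanged, which is what the entry-fee argument needs.

*Proof.* Let $R$ be the expected revenue, and fix a user $i$. By Lemma 4.2, $u_l(0)=0$ for all $l$, so $\mathbb E[P_i\mid v_i=0]=0$. For $l\ne i$, let $x_l(\cdot\mid z)$ be user $l$'s interim allocation given $v_i=z$. We claim that
$$x_l(\cdot\mid z)\text{ is nondecreasing for all }z,\qquad\mathbb E[P_l\mid v_i=0]\le\mathsf{Pay}\big(x_l(\cdot\mid0)\big).\tag{9}$$

**Proof of (9) under (a).** Truthfulness is optimal for $l$ conditional on any $v_i=z$, and gives nonnegative utility. So (9) follows from Lemma 2.1.

**Proof of (9) under (b).** Let $\Phi(z,v)=\mathbb E[\mathsf{Rev}+U_i+U_l\mid v_i=z,\,v_l=v]$. The cartel with values $(z',v')$ can play as if its values were $(z,v)$, so
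$$\Phi(z',v')\ge\Phi(z,v)+(z'-z)\,\mathbb E[X_i\mid v_i=z,\,v_l=v]+(v'-v)\,x_l(v\mid z).$$
Taking $z'=z$ gives the monotonicity in (9). Taking $v'=v$ and averaging over $v$ shows that $\mathbb E_v[\Phi(z,v)]$ satisfies the hypothesis of Lemma 2.1 with $x_i$. It therefore differs from $u_i(z)$ by a constant. By Lemma 6.1,
$$\mathbb E[U_l\mid v_i=z]=\mathbb E[u_l(v)]\quad\text{for all }z.\tag{10}$$

Now let the miner collude with $l$ alone and impersonate $i$ at value $0$. If $l$ has value $v$ and bids as value $w$, the cartel gets
$$V(v,w)=\mathbb E[\mathsf{Rev}-P_i+vX_l-P_l\mid v_i=0,\,v_l=w]\le R+u_l(v).$$
By Lemma 6.1 and (10), $\mathbb E_w[V(w,w)]=R+\mathbb E[u_l(w)]$. So $V(w,w)=R+u_l(w)$ for almost every $w$.

For such $w$, the affine function $V(\cdot,w)$ lies below $R+u_l$ and touches it at $w$. Its slope is $x_l(w\mid0)$, and $u_l'=x_l$ almost everywhere. Hence $x_l(\cdot\mid0)=x_l$ almost everywhere on $(0,\bar v)$. Using (10) again,
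$$\mathbb E[P_l\mid v_i=0]=\mathbb E[v\,x_l(v)]-\mathbb E[u_l(v)]=\mathsf{Pay}(x_l)=\mathsf{Pay}\big(x_l(\cdot\mid0)\big).$$

**The off-chain attack.** Define
$$\Gamma(z)=\sum_{l\ne i}\mathsf{Pay}\big(x_l(\cdot\mid z)\big)-\mathbb E[B\mid v_i=z].$$
By (9) and Lemma 6.1, $\Gamma(0)\ge\mathbb E[\mathsf{Rev}-P_i\mid v_i=0]=R$. By linearity, $\mathbb E_z[\Gamma(z)]=R-\mathsf{Pay}(x_i)$.

Fix $z$ and $t\in(0,\bar v)$. If $v_i\ge t$, assign the equilibrium input for $(z,v_{-i})$. Otherwise, assign the input in which the miner impersonates $i$ at value $0$. All interim allocations are nondecreasing by (9). Lemma 4.2 and off-chain influence proofness give
$$F(t)\,\Gamma(0)+(1-F(t))\big(\Gamma(z)+t\,x_i(z)\big)\le R.$$
Hence $\Gamma(z)+t\,x_i(z)\le R$. Averaging over $z$ yields
$$t\,\mathbb E[x_i(z)]\le\mathsf{Pay}(x_i)\le\mathbb E[z\,x_i(z)].$$
Let $t\uparrow\bar v$. Since $F$ has finite mean and no atom at $\bar v$, we conclude that $\mathbb E[x_i(z)]=0$. ∎

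### 6.2 Thin and Congested Markets Admit No Resilient Equilibrium

**Theorem 6.3.** Let $F$ be regular, and let $\bar f=\sup_{r\le v<\bar v}f(v)$. No $(k,\beta)$-process has a user BNE that is both off-chain influence proof and strongly collusion proof if

- (a) $\mu<1$, or
- (b) $k\le\mu-4\sqrt{\mu\ln n}$ and $n\ge\rho\bar f$.

The idea for (b) is as follows. When the block is almost always full, a cartel that replaces one rival by a losing bid almost exactly breaks even on average. It then gains strictly by adjusting its bid to the thinner market.

*Proof.* Suppose such a user BNE exists. By Lemmas 4.3 and 6.1, the miner and a user of value $v$ together get $R^*+u(v)$.

**(a)** With a user of value $r$, the cartel can censor everyone else and include him at a burn of $\beta$. So $\rho\le R^*+u(r)=R^*\le\rho\mu$, which contradicts $\mu<1$.

**(b)** Here $n>k\ge1$. Let $W_m$ be the expected value of $\sum_i(v_i-\beta)X_i$ in the benchmark with $m$ users. Let $\bar u=\mathbb E[u(v)]$, so that $W_n=R^*+n\bar u$. Put $\eta=\Pr[\mathrm{Bin}(n,q)\le k]$. By the Chernoff bound, $\eta\le\exp(-(\mu-k)^2/2\mu)\le n^{-8}$.

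An $n$th user adds $(v-T)^+$ to net welfare, plus a further $\rho$ if he is eligible and fills an empty slot. Therefore
$$W_n-W_{n-1}=\bar u+\rho q\Pr[\mathrm{Bin}(n-1,q)\le k-1]\le\bar u+\rho\eta.\tag{11}$$

Fix a user $j$, and let $A$ be the event $v_j<r$. Let the miner collude with some $i\ne j$ and impersonate $j$ at a value below $r$. Averaging over that value,
$$V_i(v,w):=\mathbb E[\mathsf{Rev}-P_j+vX_i-P_i\mid A,\,v_i=w]\le R^*+u(v)\quad\text{for all }v,w.$$
Let $\tilde x$ be the benchmark's interim allocation against $n-2$ rivals. By Lemma 4.3, $V_i(v,w)=V_i(w,w)+(v-w)\tilde x(w)$ for $F$-almost every $w$. Optimizing over $v$ gives
$$V_i(w,w)\le R^*+u(w)-\Delta(w),\qquad\Delta(w):=\sup_v\int_w^v\big(\tilde x(w)-x(s)\big)\,ds\ge0.\tag{12}$$

We have $\mathbb E[\mathsf{Rev}\mid A]=R^*$ and $\mathbb E[P_j\mid A]=0$. Given $A$, the users other than $j$ therefore have total expected utility $W_{n-1}-R^*$. Average (12) over $w$ and sum over $i\ne j$ to get
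$$W_{n-1}-R^*\le(n-1)\big(\bar u-\mathbb E[\Delta]\big).$$
Combining this with $W_n=R^*+n\bar u$ and (11),
$$(n-1)\,\mathbb E[\Delta]\le\rho\eta.\tag{13}$$

It remains to bound $\Delta$ from below. Let $\gamma=\tilde x-x\ge0$, which vanishes below $r$. On $[r,\infty)$, the function $x$ is $n\bar f$-Lipschitz, and it tends to $1$ at $\bar v$. So for $w\ge r$, the point $v=w+\gamma(w)/(n\bar f)$ is at most $\bar v$, and it shows that $\Delta(w)\ge\gamma(w)^2/(2n\bar f)$.

Among $n$ i.i.d. users, $\mathbb E[\gamma]$ is the probability that $i$ is eligible and ranked $(k+1)$th while $j$ is in the top $k$. By symmetry,
$$\mathbb E[\gamma]=(1-\eta)\frac k{n(n-1)}\ge\frac{1-\eta}{n^2}.$$
Jensen's inequality gives $\mathbb E[\Delta]\ge(1-\eta)^2/(2\bar fn^5)$. Then (13) implies
$$(1-\eta)^2\le4\rho\bar fn^4\eta\le4n^{-3}\le\tfrac12,$$
which contradicts $\eta\le2^{-8}$. ∎

Theorems 5.3, 5.5 and 6.3 together give two sharp thresholds.

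**Corollary 6.4.** Fix a regular prior and a base fee $\beta$, and work in the miner-gatekeeper model.

1. Some $(\infty,\beta)$-process has a resilient user BNE if and only if $\mu\ge1$.
2. Suppose the density is bounded, and let $k=\lfloor\alpha n\rfloor$ for a constant $\alpha\in(0,1)$ with $\alpha\ne q$. For all large $n$, some $(k,\beta)$-process has a resilient user BNE if and only if $q<\alpha$. When one exists, it can be taken truthful and ex-post individually rational.

Since $q\to0$ as $\beta\uparrow\bar v$, every capacity $\lfloor\alpha n\rfloor$ is served by some base fee once $n$ is large. In this regime, burning is needed only to bring demand at the miner's reserve below capacity.

## 7 Conclusion

With encrypted bids and a commonly known market that is neither thin nor congested, a designer need not choose between off-chain influence proofness and strong collusion proofness. A volume discount gives the miner her optimal revenue, while making her and any one partner bear the full price of that partner's transaction. The cost is that truthful bidding is a Bayes-Nash equilibrium and is no longer dominant. By Theorem 6.2, neither this cost nor the restriction to one colluder can be removed.

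Two questions remain open. Theorem 6.3 concerns a burn that is linear in the number of included bids, and a convex burn might let one protocol serve congested markets without retuning. Our exact guarantees also rely on correct terms, and it would be useful to know the best approximate guarantees when the terms are estimated from past blocks.

## A Omitted Proofs

### A.1 Proof of Lemma 5.7

We use the standard Chernoff bounds. For a binomial $H$ with mean at most $\mu$, and $t\ge0$,
$$\Pr[H\ge\mu+t]\le e^{-\mu}\Big(\frac{e\mu}{\mu+t}\Big)^{\mu+t}\le e^{-t^2/(2\mu+t)},\qquad\Pr[H\le\mathbb E[H]-t]\le e^{-t^2/(2\mu)}.$$

Let $t_0=3.5\sqrt{\mu\ln n}$. By (3), $\theta\mu\ge70\sqrt{\mu\ln n}=20t_0$. So $t_0^2/(2\mu+t_0)\ge(12.25/2.05)\ln n\ge5\ln n$, and all the bounds above are at most $\varepsilon$ for $t\ge t_0$. Since $\sqrt{\mu\ln n}\ge4$, we also have
$$t_0+2\le k-\mu,\qquad t_0+2\le\theta\mu/10.\tag{14}$$

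**Part (a).** We may assume that $k$ is finite. The first claim follows from (14).

For the second, recall that $r$ maximizes $(t-\beta)(1-F(t))$. So $1-F(\beta+\rho s)\le q/s$ for $s\ge1$. The Chernoff bound with $\mu/s$ in place of $\mu$ gives
$$\Pr[T>\beta+\rho s]\le e^{-\mu/s}\Big(\frac{e\mu}{sk}\Big)^k=e^{-\mu}\Big(\frac{e\mu}k\Big)^k\,e^{\mu(1-1/s)}s^{-k}\le\varepsilon\,s^{\mu-k},$$
where the last step uses $1-1/s\le\ln s$. Since $k-\mu\ge2$,
$$\tau-r\le\rho\varepsilon\int_1^\infty s^{\mu-k}\,ds\le\rho\varepsilon.$$

**Part (b).** Let $J=[\mu-\theta\mu/10,\ \mu+\theta\mu/10]$. We have
$$-\frac1{\mu-1}\le\ln\lambda\le-\frac1\mu,\qquad1-\frac1n\le-(n-1)\ln\Big(1-\frac1n\Big)\le1.$$
So for $m\in J$,
$$-\frac\theta5\le-\frac\theta{10}-\frac3\mu\le\ln\pi_0(m)\le\frac\theta{10}.$$
It follows that $\pi=\pi_0$ on $J$. Because $\pi_0$ is nonincreasing and lies in $[0,e]$, we have $0\le\pi-\pi_0\le1$ above $J$, and $-2\le\pi-\pi_0\le0$ below $J$.

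By (14), $Z$ lies above $J$ with probability at most $\varepsilon$. If $\ell\ge n-2$, the binomial has mean at least $\mu-2$, so $Z$ lies below $J$ with probability at most $\varepsilon$. Both inequalities follow. ∎
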